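# Luck-Corrected Greedy-Step Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-Step Q-learning maximizes the multi-step return over all logged trajectories and all bootstrapping steps. It needs no knowledge of the behavior, and it profits from good trajectories however rare they are. In a stochastic environment, however, it mistakes luck for skill. We show that this error can be removed without giving up either advantage.

The data are unlabeled length-$N$ rollouts of an unknown, history-dependent behavior. Suppose that a policy can be spliced from $m$ logged segments, which the data under-represent by a factor of at most $C$. Our method finds a stationary policy that is as good up to $\varepsilon$, after $O(m\log^2(2CN)/\varepsilon^2)$ linear-time sweeps. There is no further dependence on the horizon $H$ or on the size of the problem. In particular, if a share $\alpha$ of the episodes is optimal, the number of sweeps is polylogarithmic in $H$, $1/\alpha$ and the number of states. Every method that averages stopped returns can need $\Omega(H)$ sweeps on such data. The linear dependence on $m$ is optimal among local methods. The guarantee also holds for a buffer of polynomial size, and without storing a transition model.

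## 1 Introduction

Multi-step reinforcement learning (RL) uses logged trajectories to carry reward information over long distances. A replay buffer mixes the work of many policies. Usually there is no record of which policy produced which trajectory, and the useful trajectories are a small minority. A learner that *averages* returns over such a buffer dilutes this minority. A learner that *maximizes* over the buffer finds it at once.

Wang et al. [1] take the second route. Their model-free Greedy-Step operator backs up the best return among all logged trajectories and all steps. If the data contain $n$-step optimal segments, it does the work of $n$ rounds of value iteration in one. This operator is valid only for deterministic dynamics, because otherwise the best return may belong to a poor decision with a fortunate outcome. For stochastic dynamics, [1] and its successor [2] compare the expected returns of the individual behavior policies, which requires knowing the origin of each trajectory.

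This leaves open whether the speed of the maximum over trajectories is available in a stochastic environment. The difficulty looks circular. To discount a lucky outcome we need the optimal value function, and the usual way to obtain it takes one iteration per step of the horizon.

In this paper we prove that the speed is available. We keep a soft maximum over trajectories and steps, and subtract from each return a learned martingale that accounts for luck. The main observation is that the increments of a martingale remain nearly orthogonal after trajectories have been selected in hindsight: selection by a factor $C$ costs only a factor $O(\log (2CN))$. The corrections at all time steps can therefore be learned together, with a step size that is only logarithmically small. At fixed accuracy we recover the $n$-fold acceleration of [1] up to logarithmic factors. We use no labels, no action probabilities and no Markov assumption on the behavior.

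## 2 Preliminaries

A Markov decision process (MDP) has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $r(s,a)\ge0$, a discount $\gamma\in(0,1)$ and a known initial distribution $\rho$. The horizon is $H=1/(1-\gamma)$. Rewards are scaled so that the discounted return of every possible path is at most $1$. We write $V^\pi,Q^\pi,V^*,Q^*$ for the value functions, $\mathcal B$ for the Bellman optimality operator, and $J(\pi)=\langle\rho,V^\pi\rangle$.

For a table $u(s,a,s')$, put $Pu(s,a)=\sum_{s'}P(s'|s,a)u(s,a,s')$. We use the same notation for functions of $s'$ alone. A table is *centered* if $Pu=0$.

**Data.** A *rollout* is a random sequence $\tau=(s_0,a_0,\dots,s_N)$. Our only assumption is that, given $(s_0,a_0,\dots,s_t,a_t)$, the state $s_{t+1}$ has law $P(\cdot|s_t,a_t)$. The start distribution and the rule for choosing actions are arbitrary.

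A *segment* $h=(s_0,a_0,\dots,s_n)$, $1\le n\le N$, is a possible prefix of a rollout. Let $D(h)>0$ be the probability that $\tau$ begins with $h$. Thus $\sum_hD(h)=N$. For a function $V$ on states, put
$$R(h)=\sum_{t<n}\gamma^tr(s_t,a_t),\qquad \nabla V(h)=\gamma^nV(s_n)-V(s_0).$$
A *flow* is a nonnegative function $f$ on segments, and $\langle f,X\rangle=\sum_hf(h)X(h)$.

**Definition 1** (Spliced policy). Run a policy $\pi$, possibly randomized and history-dependent, from $\rho$. Cut its trajectory at random times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le N$. Whether to cut at time $t$ must be decided before $s_{t+1}$ is drawn. Let $h_j$ be the piece from $t_j$ to $t_{j+1}$, and put
$$f^\pi(h)=\mathbb E\sum_j\gamma^{t_j}\mathbf 1\{h_j=h\}.$$
We call $\pi$ *$(m,C)$-spliced* if the cuts can be chosen so that $\sum_hf^\pi(h)\le m$ and $f^\pi\le CD$.

So $m\ge1$ is the discounted number of pieces, and $C$ measures how rare they are in the data. The learner is told neither $\pi$ nor the cuts.

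## 3 Luck-Corrected Greedy-Step Iteration

For a table $g$, define the *luck* of a segment as
$$M_g(h)=\sum_{t<n}\gamma^tg(s_t,a_t,s_{t+1}).$$
Each function $U$ on states gives a centered table $g_U(s,a,s')=\gamma\,(U(s')-PU(s,a))$. Telescoping shows that
$$(R+\nabla U-M_{g_U})(h)=\sum_{t<n}\gamma^t\big(r(s_t,a_t)+\gamma PU(s_t,a_t)-U(s_t)\big).\tag{1}$$
Consider the operator
$$\mathcal G_gQ(s,a)=\max_{h:\ (s_0,a_0)=(s,a)}\Big[R(h)-M_g(h)+\gamma^n\max_{a'}Q(s_n,a')\Big].$$
The model-free operator of [1] is $\mathcal G_0$. The next statement is information-relaxation duality [14, 15], restricted to logged segments.

**Theorem 1** (Luck-corrected Greedy-Step equation). *Suppose that every state-action pair starts some segment. For each centered $g$, the operator $\mathcal G_g$ has a unique fixed point, and this fixed point is at least $Q^*$. For $g=g_{V^*}$ it equals $Q^*$.*

*Proof.* The operator is a monotone $\gamma$-contraction. A maximum over one-step segments is at least their mean, so $\mathcal G_gQ\ge\mathcal BQ$. This gives the first claim. For $g=g_{V^*}$ and $Q=Q^*$, equation (1) turns the bracket into $Q^*(s,a)+\sum_{1\le t<n}\gamma^t(Q^*(s_t,a_t)-V^*(s_t))$. Its maximum is $Q^*(s,a)$. ∎

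It remains to find an adequate correction quickly, without knowing $V^*$. Our algorithm keeps a weight $w(h)$ on each segment as a soft version of the maximum. Two tables act on these weights.

**The value table** makes the favored segments join up. Define the surplus of a flow and the degree of a state by
$$z(f)(s)=\sum_hf(h)\big(\mathbf 1\{s_0=s\}-\gamma^n\mathbf 1\{s_n=s\}\big)-\rho(s),$$
$$\deg_w(s)=\sum_hw(h)\big(\mathbf 1\{s_0=s\}+\mathbf 1\{s_n=s\}\big).$$
Then
$$\langle z(f),V\rangle=-\langle\rho,V\rangle-\langle f,\nabla V\rangle.\tag{2}$$
For a step size $\eta$ and an accumulated surplus $p$, put
$$\mathrm{Val}(w,p)(s)=\mathrm{clip}_{[-2,2]}\frac{8\eta\,p(s)}{\deg_w(s)},\qquad \omega_V(h)=1-\frac{V(s_0)^2+V(s_n)^2}{16}.$$
We read $0/0$ as $0$, and $x/0$ as $\pm\infty$ according to the sign of $x$. If $|V|\le2$, then $\omega_V\in[\frac12,1]$.

**The luck table** compares the frequency of an outcome among the favored segments with its true frequency. Put
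$$d_f(s,a,s')=\sum_hf(h)\sum_{t<n}\gamma^t\mathbf 1\{(s_t,a_t,s_{t+1})=(s,a,s')\}.$$
Let $d_f(s,a)=\sum_{s'}d_f(s,a,s')$ and $e_f(s,a,s')=d_f(s,a)P(s'|s,a)$. Sums without indices range over triples $(s,a,s')$. For $\lambda>0$, define
$$\Gamma_f(u)=\sum(d_f-e_f)u-\lambda\sum(d_f+e_f)u^2,\qquad \mathrm{Luck}(f)=\mathrm{clip}_{[-3,3]}\frac{d_f-e_f}{2\lambda(d_f+e_f)}.$$
The table $\mathrm{Luck}(f)$ maximizes $\Gamma_f$ subject to $|u|\le3$.

Finally, $\overline M_g(h)$ denotes the sum $M_g$ frozen at the first prefix of $h$ on which $|M_g|\ge1/(2\eta)$. If there is no such prefix, $\overline M_g(h)=M_g(h)$.

> **Algorithm 1: Luck-Corrected Greedy-Step Iteration**
>
> **Input:** accuracy $\varepsilon\in(0,1]$, cap $C\ge1$, number of iterations $K$.
>
> **Initialize:** $\lambda=\varepsilon/80$, $L=3\log(217CN^3)$, $\eta=\lambda/(36L)$, $w=D/N$, $p=0$.
>
> **For** $k=1,\dots,K$:
>
> 1. Set $V=\mathrm{Val}(w,p)$ and $f=w\,\omega_V$.
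> 2. Set $w'=w\,e^{\eta(R+\nabla V)}$, $p'=p+z(f)$, $V'=\mathrm{Val}(w',p')$ and $f_k=w'\omega_{V'}$.
> 3. Set $u_k=\mathrm{Luck}(f_k)$ and $g=u_k-Pu_k$.
> 4. Set $w^\circ=w\,e^{\eta(R+\nabla V'-\overline M_g)}$.
> 5. Update $w\leftarrow\min\{w^\circ,2CD\}$ and $p\leftarrow p+z(f_k)$.
>
> **Output:** with $\bar f=\frac1K\sum_kf_k$, the policy $\hat\pi(a|s)\propto d_{\bar f}(s,a)$, arbitrary where these weights all vanish, and the estimate
> $$\hat J=\langle\bar f,R\rangle-\frac1K\sum_k\Gamma_{f_k}(u_k)-2\|z(\bar f)\|_1.$$

The ratio $w(h)/D(h)$ depends only on the rewards and tables along $h$. Every sum over segments is therefore an average over rollouts, and no behavior probability is needed. In this section the averages are exact. Section 4 treats finite data.

**Theorem 2** (Main theorem). *There is a universal constant $c$ such that, for every MDP and every rollout distribution, the output of Algorithm 1 has the following properties.*

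1. *(Safety) $\hat J\le J(\hat\pi)+\varepsilon/2$.*
2. *(Speed) If $K\ge c\,m\log^2(2CN)/\varepsilon^2$, then $\hat J\ge J(\pi)-\varepsilon/2$ for every $(m,C)$-spliced policy $\pi$. Hence $J(\hat\pi)\ge J(\pi)-\varepsilon$.*

The condition of [1, Theorem 5] gives the following special case.

**Corollary 1** (Unlabeled $n$-step optimal data). *Suppose that rollouts start at a uniformly random state. Suppose also that, from each state, the behavior is a mixture with a component of weight at least $\alpha$ that acts optimally for its first $n\le N$ steps. The other components are arbitrary. With $C=(1+H/n)|\mathcal S|/\alpha$, Algorithm 1 attains $J(\hat\pi)\ge\langle\rho,V^*\rangle-\varepsilon$ after*
$$O\Big(\Big(1+\frac Hn\Big)\frac{\log^2(2HN|\mathcal S|/\alpha)}{\varepsilon^2}\Big)$$
*iterations. For $n=N=\lceil H\rceil$ this is $O(\varepsilon^{-2}\log^2(2H|\mathcal S|/\alpha))$.*

*Proof.* Cut every $n$ steps. After each cut, follow the good component of the current state. This policy is optimal, and its discounted number of pieces is $1/(1-\gamma^n)\le1+H/n$. The good component produces $h$ from $s_0$ with probability at most $|\mathcal S|D(h)/\alpha$. Hence $f^\pi\le CD$. ∎

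Running one copy for each start state in parallel estimates $V^*$ in the maximum norm, in the same number of iterations.

### 3.1 Theoretical Analysis

The proof has three parts:

1. Luck has mean zero under a spliced policy, and it stays small under selection in hindsight.
2. The luck table makes the estimate safe.
3. A potential function controls the progress of the weights.

Let $M^{\max}_g(h)$ be the largest value of $|M_g|$ on the prefixes of $h$. Define the *energy* of a segment as
$$E_g(h)=\sum_{t<n}\gamma^t\big(g(s_t,a_t,s_{t+1})^2+P(g^2)(s_t,a_t)\big).$$
Thus $\langle f,M_g\rangle=\sum d_fg$ and $\langle f,E_g\rangle=\sum(d_f+e_f)g^2$. In Algorithm 1 we always have $\eta\le1/30$, $|g|\le6$ and $|R+\nabla V|\le5$. It follows that $f_k\le e^{5\eta}\,2CD\le3CD$.

**First**, we establish the two properties of luck.

**Lemma 1** (Spliced policies pay no penalty). *For every spliced $\pi$, every $V$ and every centered $g$,*
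$$\langle\rho,V\rangle+\langle f^\pi,R+\nabla V-\overline M_g\rangle=J(\pi).$$

*Proof.* The rewards sum to $J(\pi)$, and the terms $\nabla V$ telescope to $-\langle\rho,V\rangle$. Moreover,
$$\langle f^\pi,\overline M_g\rangle=\mathbb E\sum_t\gamma^t\chi_t\,g(s_t,a_t,s_{t+1}),\tag{3}$$
where $\chi_t$ indicates that the sum of the current piece is not yet frozen. This indicator is determined before $s_{t+1}$ is drawn, so every term has mean zero. ∎

Under the law of the data, the terms of $M_g$ are orthogonal. A flow chosen in hindsight destroys this orthogonality, and the Cauchy–Schwarz inequality then loses a factor $N$. The next lemma reduces the loss to $L$.

**Lemma 2** (Luck under hindsight selection). *For every centered $g$ with $|g|\le6$ and every flow $f\le3CD$,*
$$\langle f,(M^{\max}_g)^2\rangle\le L\big(\langle f,E_g\rangle+2\big).$$

*Proof.* We use a standard self-normalized bound [22, 23]. Let $M_t,E_t$ be the luck and the energy of the first $t$ steps of a rollout. For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Since $g$ is centered and $\gamma^{2t}\le\gamma^t$, the process $\exp(\theta M_t-\theta^2E_t/2)$ is a supermartingale for every $\theta\in\mathbb R$.

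Put $\zeta=1/(3CN)$ and average over a centered Gaussian $\theta$ of variance $1/\zeta$. This gives the supermartingale
$$\sqrt{\frac{\zeta}{\zeta+E_t}}\ \exp\frac{M_t^2}{2(\zeta+E_t)},$$
which starts at $1$. Put $\delta_0=1/(216CN^3)$. By Ville's inequality and $E_t\le72N$, with probability at least $1-\delta_0$ we have, for all $t\le N$,
$$M_t^2\le(\zeta+E_t)\Big(2\log\frac1{\delta_0}+\log\Big(1+\frac{72N}\zeta\Big)\Big)\le L(\zeta+E_t).$$

Call $h$ *exceptional* if $M_g^{\max}(h)^2>L(\zeta+E_g(h))$. Since $E_t$ is nondecreasing, the exceptional segments have $D$-mass at most $N\delta_0$. On them $(M_g^{\max})^2\le36N^2$, so they contribute at most $3C\cdot N\delta_0\cdot36N^2=1/2$. The other segments contribute at most $L\langle f,E_g\rangle+L\zeta\cdot3CN=L\langle f,E_g\rangle+L$. ∎

**Then**, we prove safety. For $U\in[0,2]^{\mathcal S}$, put
$$\Lambda_f(U)=\sum d_f\,g_U-8\lambda\sum e_f\,g_U^2.$$
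This expression is linear in $f$.

**Lemma 3** (The luck table). *Let $f$ be a flow.*

*(a) For every table $u$, the centered table $g=u-Pu$ satisfies $\langle f,M_g-\frac\lambda3E_g\rangle\ge\Gamma_f(u)$.*

*(b) For $U\in[0,2]^{\mathcal S}$, the table $u=g_U+2\lambda g_U^2$ satisfies $|u|\le3$ and*
$$\Gamma_f(u)\ge\sum d_fg_U-4\lambda\sum e_fg_U^2.$$
*In particular, $\Gamma_f(\mathrm{Luck}(f))\ge\Lambda_f(U)$.*

*Proof.* We drop the subscript $f$.

(a) We have $\sum dg=\sum(d-e)u$ and $\sum eg^2\le\sum eu^2$. Since $(Pu)^2\le P(u^2)$, we also have $\sum dg^2\le2\sum(d+e)u^2$. Hence $\langle f,E_g\rangle\le3\sum(d+e)u^2$.

(b) Since $|g_U|\le2$, we have $|u|\le(1+4\lambda)|g_U|\le3$ and $u^2\le2g_U^2$. Using $\sum eg_U=0$,
$$\Gamma_f(u)\ge\sum dg_U+2\lambda\sum(d-e)g_U^2-2\lambda\sum(d+e)g_U^2,$$
which is the claim. ∎

The next lemma uses the total-variance argument [24] in the form of a single test function. The flow need not come from any policy.

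**Lemma 4** (From flows to policies). *Let $f$ be a flow and let $\pi_f(a|s)\propto d_f(s,a)$. Some $U\in[0,2]^{\mathcal S}$ satisfies*
$$\langle\rho,U\rangle+\langle f,R+\nabla U\rangle-\Lambda_f(U)\le J(\pi_f)+32\lambda.$$

*Proof.* Put $v=V^{\pi_f}$, $q=Q^{\pi_f}$, $\theta=16\lambda\le1/5$ and
$$U=(1+2\theta)v-\theta v^2\in[0,2]^{\mathcal S}.$$
By (1), the left side of the claim equals
$$\langle\rho,U\rangle+\sum_{s,a}d_f(s,a)\big[r+\gamma PU-U(s)+8\lambda\gamma^2\mathrm{Var}_P(U)\big].\tag{4}$$
Fix $s$, and let $\mathbb E_a$ average over $a\sim\pi_f(\cdot|s)$. Since $\mathbb E_a[r+\gamma Pv]=v(s)$,
$$\mathbb E_a[r+\gamma PU-U(s)]=-\theta\,\mathbb E_a[2r+\gamma P(v^2)-v(s)^2].$$
Also,
$$\gamma^2\mathrm{Var}_P(v)=\gamma^2P(v^2)-(q-r)^2\le\gamma P(v^2)-q^2+2r,$$
and $\mathbb E_aq^2\ge v(s)^2$. Together these give
$$\mathbb E_a[r+\gamma PU-U(s)]\le-\theta\gamma^2\,\mathbb E_a\mathrm{Var}_P(v).$$
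The map $v\mapsto U$ is $(1+2\theta)$-Lipschitz on $[0,1]$, so $\mathrm{Var}_P(U)\le2\mathrm{Var}_P(v)$. The sum in (4) is therefore nonpositive. Finally, $\langle\rho,U\rangle\le J(\pi_f)+2\theta$. ∎

**Next**, we analyze one iteration. Steps 1, 2 and 4 form an extragradient step [19] with a regularizer of Sherman's type [20, 21]. Define
$$F(w,p,W)=\frac1\eta\langle w,\omega_W\rangle+\langle p,W\rangle,\qquad\Psi(w,p)=\max_{W\in[-2,2]^{\mathcal S}}F(w,p,W).$$
The maximum is attained at $V=\mathrm{Val}(w,p)$. Since $F$ is a concave quadratic in $W$, every $W$ in the box satisfies
$$F(w,p,W)\le\Psi(w,p)-\frac1{16\eta}\sum_s\deg_w(s)(W(s)-V(s))^2.\tag{5}$$

**Lemma 5** (One iteration). *In iteration $k$,*
$$\Psi\big(w^\circ,p+z(f_k)\big)-\Psi(w,p)\le\langle f_k,R-\overline M_g+8\eta\overline M_g^2\rangle-\langle\rho,V'\rangle.$$

*Proof.* Put $x=R+\nabla V$ and $y=\nabla(V'-V)-\overline M_g$. Then $w=w'e^{-\eta x}$ and $w^\circ=w'e^{\eta y}$. We have $|\eta x|\le1/6$ and $|\eta y|\le14\eta+1/2\le1$.

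For functions of segments, write $\|X\|^2=\langle w',X^2\rangle$. For functions of states, write $\|W\|_*^2=\sum_s\deg_{w'}(s)W(s)^2$. Directly from the definitions,
$$\|\nabla W\|^2\le2\|W\|_*^2,\qquad\|\omega_{W}-\omega_{W'}\|^2\le\tfrac18\|W-W'\|_*^2,\tag{6}$$
where the second inequality is for $W,W'$ in the box. Put $\Psi'=\Psi(w',p')$, $\beta=\|V'-V\|_*$ and $\Delta=\|(f_k-f)/w'\|$.

*Upper bound on the new potential.* Take $W$ in the box and put $b=\|W-V'\|_*$. We use (5) at $(w',p')$, the bound $e^t-1\le t+t^2$ for $|t|\le1$, and (2) and (6):
$$\begin{aligned}
F\big(w^\circ,p+z(f_k),W\big)&=F(w',p',W)+\tfrac1\eta\langle w'\omega_W,e^{\eta y}-1\rangle+\langle z(f_k)-z(f),W\rangle\\
&\le\Psi'+\langle f_k,y\rangle+\langle z(f_k)-z(f),V'\rangle+\eta\|y\|^2\\
&\qquad+b\Big(\frac{\|y\|}{\sqrt8}+\sqrt2\,\Delta\Big)-\frac{b^2}{16\eta}.
\end{aligned}$$
For every $b$, the last line is at most $\eta\|y\|^2+16\eta\Delta^2$.

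*Lower bound on the old potential.* We use (5) at $(w,p)$ with $W=V'$. We also use $w\ge w'/2$, $f_k\ge w'/2$, and $e^{-t}-1\ge-t+t^2/3$ for $|t|\le1$:
$$\begin{aligned}
\Psi(w,p)&\ge\Psi'+\tfrac1\eta\langle f_k,e^{-\eta x}-1\rangle-\langle z(f),V'\rangle+\frac{\beta^2}{32\eta}\\
&\ge\Psi'-\langle f_k,x\rangle-\langle z(f),V'\rangle+\frac\eta6\|x\|^2+\frac{\beta^2}{32\eta}.
\end{aligned}$$

*The difference.* By (2), the linear terms combine to
$$\langle f_k,x+y\rangle+\langle z(f_k),V'\rangle=\langle f_k,R-\overline M_g\rangle-\langle\rho,V'\rangle.$$
The remainder is at most
$$2\eta\|y\|^2+16\eta\Delta^2-\frac\eta6\|x\|^2-\frac{\beta^2}{32\eta}.$$
By (6), $\|y\|^2\le4\beta^2+2\|\overline M_g\|^2$. From
$$(f_k-f)/w'=(\omega_{V'}-\omega_V)+(1-e^{-\eta x})\omega_V$$
we get $\Delta^2\le\beta^2/4+8\eta^2\|x\|^2$. So the remainder is at most
$$4\eta\|\overline M_g\|^2+\Big(12\eta-\frac1{32\eta}\Big)\beta^2+\eta\Big(128\eta^2-\frac16\Big)\|x\|^2.$$
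Both brackets are negative for $\eta\le1/30$, and $\|\overline M_g\|^2\le2\langle f_k,\overline M_g^2\rangle$. ∎

**Finally**, we combine the lemmas.

*Proof of Theorem 2.* Take $U$ from Lemma 4 for the flow $\bar f$. Lemma 3(b) and linearity give $\frac1K\sum_k\Gamma_{f_k}(u_k)\ge\Lambda_{\bar f}(U)$. By (2),
$$-2\|z(\bar f)\|_1\le\langle\rho,U\rangle+\langle\bar f,\nabla U\rangle.$$
Hence
$$\hat J\le J(\hat\pi)+32\lambda,\tag{7}$$
which proves safety.

For speed, fix an $(m,C)$-spliced $\pi$ and define
$$\Phi(w,p)=\Psi(w,p)-\frac1\eta\Big\langle f^\pi,\log\frac wD\Big\rangle.$$

The cap in step 5 does not increase $\Phi$. To see this, let $w^+=\min\{w^\circ,2CD\}$ and $\sigma=\sum_h(w^\circ-w^+)(h)$. Since $\omega_W\ge1/2$, capping lowers $\Psi$ by at least $\sigma/(2\eta)$. On capped segments $w^+\ge2f^\pi$, so $\langle f^\pi,\log(w^\circ/w^+)\rangle\le\sigma/2$.

Let $\Phi_k$ be the potential at the start of iteration $k$. Lemmas 5 and 1 give
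$$\Phi_{k+1}-\Phi_k\le\langle f_k,R-\overline M_g+8\eta\overline M_g^2\rangle-J(\pi).$$
The frozen sum differs from $M_g$ only when $M_g^{\max}\ge1/(2\eta)$, and then by at most $2M_g^{\max}$. Therefore
$$-\overline M_g+8\eta\overline M_g^2\le-M_g+12\eta(M_g^{\max})^2.$$
Now apply Lemma 2, the identity $12\eta L=\lambda/3$, and Lemma 3(a):
$$\Phi_{k+1}-\Phi_k\le\langle f_k,R\rangle-\Gamma_{f_k}(u_k)+\lambda-J(\pi).$$

Initially $\Phi_1\le(1+m\log N)/\eta$. At the end $p=Kz(\bar f)$ and $w\le2CD$, so
$$\Phi_{K+1}\ge2K\|z(\bar f)\|_1-\frac{m\log(2C)}\eta.$$
Summing over $k$ and dividing by $K$ gives
$$\hat J\ge J(\pi)-\lambda-\frac{1+m\log(2CN)}{\eta K}.\tag{8}$$
Since $1/\eta=2880L/\varepsilon$, a sufficiently large $c$ makes the last term at most $\varepsilon/4$, even with $2m$ in place of $m$. ∎

Both (7) and (8) leave a margin of at least $8\lambda$, which we use below.

## 4 Method

We now run the algorithm on a finite buffer. We do so first with a table of transitions and then without one.

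**Model-based RL.** Given $B$ independent rollouts, let $\hat D(h)$ be the fraction that begin with $h$. Let $\hat P$ be the empirical transition kernel, arbitrary on unseen pairs. Run Algorithm 1 with $\hat D,\hat P$ in place of $D,P$.

**Theorem 3** (Finite buffer). *Fix an $(m,C)$-spliced policy $\pi$ and $\delta\in(0,1)$. Suppose that $B$ exceeds a suitable polynomial in $|\mathcal S|,|\mathcal A|,N,C,1/\varepsilon$ and $\log(1/\delta)$. Then, with probability at least $1-\delta$, both conclusions of Theorem 2 hold for $\pi$, with $J$ evaluated in the true MDP.*

*Proof.* Put $\xi=\lambda/(1000CN^3)$ and $\mathrm{err}(s,a)=\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1$. We claim that the following two events hold together with probability at least $1-\delta$.

**(A)** The mean of $\sum_{t<N}\mathrm{err}(s_t,a_t)$ is at most $\xi$, both over the buffer and under the true rollout law.

**(B)** For each $n\le N$, the buffer mean and the true mean of each of the following functions of the $n$-step prefix differ by at most $\xi$:

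- the indicator that the prefix is exceptional in the sense of Lemma 2, for any table $g$ and with any table substituted for $P(g^2)$;
- the function $(f^\pi/D)(R+\nabla V-\overline M_g)$, for any $|V|\le2$ and $|g|\le6$;
- the function $f^\pi/D$.

For (A), the successive transitions observed at one pair are independent draws from $P(\cdot|s,a)$. Apply Hoeffding's inequality with a union bound over triples and visit counts. A pair seen $j\ge1$ times then has $\mathrm{err}\le|\mathcal S|\sqrt{\iota/j}$, where $\iota=O(\log(2|\mathcal S||\mathcal A|BN/\delta))$. By Cauchy–Schwarz, the buffer mean is at most $|\mathcal S|\sqrt{\iota|\mathcal S||\mathcal A|N/B}$. By Hoeffding's inequality for the visit counts, the true mean exceeds it by at most $2|\mathcal S||\mathcal A|N\sqrt{\iota/B}$.

For (B), we use two standard facts [25]. If membership of each point in a set is a Boolean combination of $j$ polynomial inequalities of bounded degree in $k$ real parameters, then the class of sets has VC dimension $O(k\log 2j)$. A bounded function class converges uniformly, with a sample size polynomial in its range, the VC dimension of its subgraphs, the inverse accuracy and $\log(1/\delta)$. Here $k=O(|\mathcal S|^2|\mathcal A|)$, $j=O(N)$, the degrees are at most two, and the ranges are $O(C/\eta)$. This proves the claim.

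Lemmas 3 and 5 are algebraic, so they hold with $\hat D,\hat P$. We check the other three on (A) and (B).

*Lemma 2.* Let $g$ be centered under $\hat P$. Generate a rollout with the true start law and action rule, extended arbitrarily to impossible histories, but with kernel $\hat P$. Its $n$-step prefix is exceptional with probability at most $\delta_0$. By (A), it can be coupled to agree with a true rollout except with probability $\xi$. By (B), the exceptional segments therefore have $\hat D$-mass at most $N(\delta_0+2\xi)\le2N\delta_0$. Their contribution is at most $1$, so the lemma is unchanged.

*Lemma 1.* Use the flow $(f^\pi/D)\hat D\le C\hat D$. By (B), its mass is at most $m+N\xi\le2m$. We have $|Pg|\le6\,\mathrm{err}$, so (3) and (A) give $|\langle f^\pi,\overline M_g\rangle|\le6CN\xi$. With (B), the identity holds for this flow up to $(6C+1)N\xi\le\lambda$.

*Lemma 4.* Apply it to $\bar f$ with the true kernel. Exchanging $P$ and $\hat P$ changes $\Lambda_{\bar f}(U)$ by at most
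$$4\sum_{s,a}d_{\bar f}(s,a)\,\mathrm{err}(s,a)\le12CN\xi\le\lambda.$$

These errors fit within the margins of (7) and (8). ∎

**Model-free RL.** The luck table has one entry for each observed transition, so it can be as large as the model. It can be replaced by a function of the state.

**Theorem 4** (No stored model). *The guarantee of Theorem 3 can be achieved in $O(K)$ sequential passes over the buffer, storing $\widetilde O(K|\mathcal S||\mathcal A|+N)$ real numbers. Here $\widetilde O$ hides factors polylogarithmic in the parameters.*

*Proof.* Kernels in this proof are empirical. Given the remaining margin in (7), the analysis needs only $|u_k|\le3$ and
$$\Gamma_{f_k}(u_k)\ge\Lambda_{f_k}(U')-\lambda\quad\text{for all }U'\in[0,2]^{\mathcal S}.\tag{9}$$
Write $d=d_{f_k}$ and $e=e_{f_k}$. The linear form
$$U\mapsto\sum dg_U=\gamma\sum_{s'}U(s')\sum_{s,a}(d-e)(s,a,s')$$
has $|\mathcal S|$ coefficients. Also,
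$$\sum eg_U^2=\gamma^2\min_W\mathcal L(U,W),\qquad\mathcal L(U,W)=\sum e(s,a,s')\,(U(s')-W(s,a))^2,$$
and the minimum is attained at $W=\hat PU$.

The form $\mathcal L$ is the Laplacian of a graph on $|\mathcal S|+|\mathcal S||\mathcal A|$ vertices. Once the numbers $d(s,a)$ and the visit counts are known, the buffer streams the edges of this graph. Each logged transition is an edge of weight $d(s,a)$ divided by the count of $(s,a)$. One-pass spectral sparsification [26] gives, with high probability and in $\widetilde O(|\mathcal S||\mathcal A|)$ space, a Laplacian with $\mathcal L\le\widetilde{\mathcal L}\le2\mathcal L$.

Maximize the concave quadratic $\sum dg_U-4\lambda\gamma^2\widetilde{\mathcal L}(U,W)$ over tables with entries in $[0,2]$. Projected gradient ascent does so to accuracy $\lambda$ within the same space. Put $u_k=g_U+2\lambda g_U^2$. By Lemma 3(b), $\Gamma_{f_k}(u_k)$ is at least the value attained. Comparison with $(U',\hat PU')$ shows that this value is at least $\Lambda_{f_k}(U')-\lambda$. This proves (9).

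For each iteration we store $V,V',U,\hat PU$ and $\hat P(U^2)$. These tables determine the weights of all prefixes of a rollout when it is read. Every remaining quantity is a sum over the buffer, grouped by state or by state-action pair, or a single number. Each iteration takes a constant number of passes. ∎

### 4.1 Discussion

**Overestimation.** The maximum over trajectories overestimates even with unlimited data. In Algorithm 1, the term $\Gamma$ charges for fortunate outcomes, and the term $\|z\|_1$ charges for segments that do not join. By (7), the return left after these charges is attained by an explicit policy, up to $\varepsilon/2$.

**Hyperparameters.** Neither $m$ nor a bootstrapping step enters the updates. The cap $C$ affects the iteration count only logarithmically, but a larger cap requires more data. Some polynomial dependence is to be expected: a buffer with far fewer than $1/\alpha$ rollouts is unlikely to contain a good one.

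**Computational complexity.** In the model-based version, an iteration consists of three sweeps. Returns and luck are prefix sums along a rollout, and $d_f$ is obtained from suffix sums of the weights. A sweep therefore takes time linear in the size of the buffer and the tables, and it has polylogarithmic parallel depth.

## 5 Related Work

Most multi-step off-policy methods average a return that is stopped or damped at some point. Examples are Watkins's and Peng's Q($\lambda$) [3, 4], Tree Backup [5], Retrace [6] and recent gated variants [7, 8]. The Greedy-Step and Highway operators [1, 2] compare expected returns of different lengths, and they are the closest work to ours. Their maximum over behavior policies uses a separate expected return for each policy. Section 6 shows that the acceleration can disappear when the data are pooled.

A second family uses individual logged returns as lower bounds [1, 9, 10]. Such bounds need not hold along each path of a stochastic MDP. The same confusion of luck with skill affects return-conditioned imitation, where it has been addressed by conditioning on variables that do not predict transitions [11, 12]. Pan and Schölkopf [13] use the decomposition of a return into skill and luck for off-policy learning. We know of no earlier method for unlabeled data in stochastic MDPs with an iteration bound polylogarithmic in $H$, $|\mathcal S|$ and $1/\alpha$.

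Martingale penalties for hindsight come from Rogers [14] and from Brown, Smith and Sun [15]. They have been fitted by convex programming [16]. They have also been improved iteratively, with convergence guaranteed after a number of rounds of the order of the horizon [17]. Exponential reweighting under flow constraints goes back to relative entropy policy search [18]. Our contribution is the use of self-normalization to learn the penalty with step size $\Theta(\varepsilon/\log 2CN)$, and the iteration bound that follows from it.

Some assumption on the data is presumably necessary for a bound of this kind. Every language in P has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier [27]. The configurations of such a verifier form an MDP. So planning is P-hard even at constant accuracy and polynomial horizon.

Table 1 summarizes the comparison.

| Method | Safe from luck | Works without labels | Iterations |
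|---|---|---|---|
| One-step value iteration | yes | yes | can be $\Omega(H)$ |
| Averaged stopped returns | yes | yes | can be $\Omega(H)$ |
| Greedy-Step, maximum over policies | yes | no | $O(1)$ |
| Greedy-Step, maximum over trajectories | no | yes | $O(1)$ if deterministic |
| **Algorithm 1** | yes | yes | $O(\log^2(2H\lvert\mathcal S\rvert/\alpha))$ |

*Table 1: Iterations needed for constant accuracy in the setting of Corollary 1 with $n=N=\lceil H\rceil$.*

## 6 Toy Tasks

We analyze two tasks exactly. The first compares Algorithm 1 with averaging and with the uncorrected maximum. The second shows that the dependence on $m$ cannot be improved by any local method.

**A chain with a lottery.** An *averaging method* starts from $Q_0=0$ and satisfies
$$Q_{k+1}(s,a)\le\max\Big\{Q_k(s,a),\ \sup_\nu\mathbb E\Big[\sum_{t<\nu}\gamma^tr(s_t,a_t)+\gamma^\nu V_k(s_\nu)\ \Big|\ s_0=s,a_0=a\Big]\Big\}.$$
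Here $V_k=\max_aQ_k$. The supremum ranges over all randomized rules $\nu\in\{1,\dots,N\}$ that decide whether to stop at $t$ before seeing $s_{t+1}$. This class contains $n$-step Q-learning, Watkins's and Peng's Q($\lambda$), Tree Backup, and the expectation-based operators of [1, 2] applied to pooled data.

**Theorem 5** (Exponential separation). *For every $H=4\ell$ with integer $\ell\ge3$, there are an MDP and a rollout distribution with $N=H$ such that:*

1. *Every averaging method has value error at least $1/4$ at the initial state for all $k<H/4$.*
2. *The greedy policy of the fixed point of $\mathcal G_0$ loses at least $1/4$.*
3. *Algorithm 1 finds an $\varepsilon$-optimal policy and its value to within $\varepsilon$ in $O(\varepsilon^{-2}\log^2H)$ iterations.*

*Proof.* The states are $1,\dots,\ell$, a state *win* and an absorbing state *end* with reward zero. The initial state is $1$. The state *win* pays $1$ and moves to *end*. There are three actions at state $i$:

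- *Go* moves to $i+1$ without reward if $i<\ell$. At $\ell$ it pays $1$ and moves to *end*.
- *Bet* moves to *win* or *end* with equal probability, without reward.
- *Quit* moves to *end* without reward.

Always going is optimal, and $V^*(1)=\gamma^{\ell-1}\ge3/4$. Betting is worth $\gamma/2$.

Rollouts start at a uniform state. With probability $\alpha=1/(12H)$ the behavior always goes. Otherwise it takes one uniform action and then quits. Part 3 follows from Corollary 1 and Theorem 2.

The fixed point of $\mathcal G_0$ is the best return over all possible paths. At state $1$ this is $\gamma$ for *bet* and at most $\gamma^2$ for *go*. The greedy policy therefore bets, which proves part 2.

For part 1, optional stopping gives $Q_k\le Q^*$ for every $k$. We show by induction that $V_k(i)\le\gamma/2$ for $i\le\ell-k$. This is clear for $k=0$. Let $i\le\ell-k-1$. Only the action *go* needs attention.

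Given $a_0=\textit{go}$, the rollout is optimal with probability at most $3\alpha$, and its stopped return is then at most $1$. Otherwise it quits at the next step, and its stopped return is at most $\max\{\gamma V_k(i+1),0\}\le\gamma^2/2$. The expectation is thus at most $1/(4H)+\gamma^2/2\le\gamma/2$. Hence $V_k(1)\le1/2$ for $k<\ell$. ∎

**Two corridors.** A *local method* keeps arbitrary data at each state. Initially the data at $s$ may depend on $D$, $P$, $\rho$ and $r(s,\cdot)$. In one sweep they are replaced by any function of the data at the states that share a possible rollout with $s$. The output policy at $s$ is read from the data at $s$. Algorithm 1 is local, with three sweeps per iteration, because the weight of a segment is determined by the past tables along it.

**Theorem 6** (Optimality in $m$). *Let $H$ be even, $N\le H$ and $m=1+H/N$. There are two MDPs whose optimal policies are $(m,O(H^2))$-spliced and for which the following holds. Every local method using fewer than $(m-1)/2$ sweeps loses at least $1/4$ on one of them.*

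*Proof.* The initial state leads to two deterministic corridors of length $\ell=H/2$, each followed by its own absorbing state. The last state of one corridor pays $1$, and all other rewards are zero. The two MDPs differ in which corridor pays.

Rollouts start at a uniform state and choose a corridor uniformly. The proof of Corollary 1, with $\alpha=1/2$ and $n=N$, gives the splicing bound.

After $k$ sweeps, the data at the initial state depend only on rewards at depth at most $kN$. If $kN<\ell$, the output at that state has the same law in both MDPs. In one of them it chooses the wrong corridor with probability at least $1/2$. The loss is then at least $\gamma^\ell/2\ge1/4$. ∎

## 7 Conclusion

We have shown that maximization over unlabeled trajectories can be made safe in stochastic MDPs while keeping its speed. At fixed accuracy, the number of sweeps is linear in the number of spliced segments, which is optimal among local methods. It is only polylogarithmic in the length and the rarity of those segments.

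The accuracy enters as $\varepsilon^{-2}$, so we do not obtain the geometric convergence of the deterministic operator. The buffer size is polynomial but has not been optimized. Our analysis is tabular, and we have run no experiments. Geometric convergence and guarantees under function approximation remain open.
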